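# Benign overfitting and double descent of the smoothest finite-precision deep net

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully connected deep ReLU networks whose $W$ weights are stored in a fixed finite format. Among the global minimisers of the empirical risk on $n$ samples, we select the network of least Sobolev energy $\int|\nabla f|^p$. The inputs have a bounded density on a smooth $\nu$-dimensional manifold in $[0,1]^d$, with $d\ge2$ fixed, and both width and depth exceed a fixed power of $W/n+\log n$. For noisy binary labels with a unique, non-constant Bayes rule, and $\max(1,d-\nu)<p\le d$, we prove a double descent. The risk tends to the Bayes risk when $W\ll n$, stays above it when $W$ is proportional to $n$, and returns to it in a range $W\gg n$ where the network interpolates. For $p<d$, this range ends at a sharp threshold of order $n\log n$, which we compute. For $p=d$ and an analytic manifold, it extends to $W=n^{1+\gamma}$ for some $\gamma>0$, and consistency for the absolute loss holds for arbitrary bounded labels. The results are asymptotic and do not concern a training algorithm.

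## 1 Introduction

Belkin et al. [2019] proposed a simple explanation of double descent: a larger model contains interpolants of smaller norm, and these generalise better. Caron and Chrétien [2021] looked for such a mechanism in deep networks, outside the linear and kernel settings. They observed that narrow bumps can have a small Sobolev norm, so that some interpolant lies close to the regression function, and that a deep network approximates this interpolant. Their interpolant is built from the unknown regression function. They did not provide a rule for selecting it from the data, and they left double descent for future work.

This paper shows that, for networks with finite-precision weights, the Sobolev norm itself provides the selection rule. At first sight it should not, because a sufficiently narrow bump costs almost no energy. However, a network has to store the position of each bump, and a narrower bump needs more digits. Each label that the network predicts without a bump frees memory with which all the other bumps can be narrowed. In the appropriate range of sizes, the smoothest interpolant must therefore predict as well as possible.

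We first fix the model and recall what is known.

### 1.1 Statistical setup

#### 1.1.1 The observation model

Let $\mathcal D=[0,1]^d$ with $d\ge2$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathcal D\times[0,1]$ whose law does not depend on $n$. The law of $X$ is $\mu$. We use the risks
$$R(f)=\mathbb E|Y-f(X)|,\qquad M_\varepsilon(f)=\mathbb P(|Y-f(X)|>\varepsilon),$$
and write $R^*$ for the infimum of $R$ over measurable functions. For binary labels, $R^*$ is the Bayes error. The abbreviation *whp* means with probability tending to one as $n\to\infty$.

#### 1.1.2 Empirical risk minimisation

For a Lipschitz function $f$, set
$$\hat R_n(f)=\frac1n\sum_{i=1}^n|Y_i-f(X_i)|,\qquad \mathcal E_p(f)=\int_{\mathcal D}|\nabla f|^p\,dx .$$
Given a finite class $\mathcal F$, our estimator is the smoothest empirical risk minimiser,
$$\hat f\in\operatorname{argmin}\big\{\mathcal E_p(f):\ f\in\operatorname{argmin}_{\mathcal F}\hat R_n\big\}.\tag{1}$$
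When $\mathcal F$ contains an interpolant, $\hat f$ is an interpolant of least energy. In that case the square loss gives the same estimator.

### 1.2 Generalisation of interpolating networks

In fixed dimension, several natural selection rules are inconsistent. Rakhlin and Zhai [2019] and Buchholz [2022] proved this for Sobolev kernels. Karhadkar et al. [2026] proved it for minimum-norm interpolation in $\mathcal W^{k,p}$ with $d<kp<3d/2$. For first-order energies with $p\le d$, the unrestricted problem degenerates into spikes [El Alaoui et al., 2016]. Dherin et al. [2021] nevertheless argued that deep learning favours a small Dirichlet energy.

The closest results for deep networks are those of Harel et al. [2024], who built on Manoj and Srebro [2023]. For threshold networks with binary weights and labels flipped independently with probability $q$, the smallest interpolant and a random interpolant both have limiting error $2q(1-q)$. The Bayes error is $q$.

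On the positive side, Mücke and Steinwart [2025] constructed consistent interpolating networks directly. Haas et al. [2023] obtained consistency by adding a spike to a kernel. Park et al. [2025] realised this mechanism in two-layer networks trained in the kernel regime from a localised initialisation. In these works the spikes are designed in advance. In (1), every weight is free, and the spikes result from the minimisation.

### 1.3 Intrinsic dimension of the data

**Assumption 1** *We have $\mu(\partial\mathcal D)=0$. For an integer $1\le\nu\le d$, the measure $\mu$ is a finite mixture of laws of vectors $\Gamma(U)$. In each component, $U$ has a bounded density on a closed cube in $[0,1]^\nu$, and $\Gamma(u)=(u,g(u))$ up to a permutation of coordinates, with $g$ of class $C^\infty$ near that cube.*

We call the maps $\Gamma$ the *charts*. The assumption covers bounded densities on $\mathcal D$ and on compact smooth submanifolds of its interior. It implies that, for all $x\in\mathbb R^d$ and $0<z\le1$,
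$$\mu(B(x,z))\le Cz^\nu,\qquad \operatorname{supp}\mu\text{ is covered by }Cz^{-\nu}\text{ sets of diameter }z.\tag{2}$$
The estimator (1) uses neither $\nu$ nor the charts.

## 2 Main results

### 2.1 A general bound in terms of energy and description length

Let $\omega$ be the surface area of the unit sphere of $\mathbb R^d$, and let
$$\theta=(d-p)/\nu .$$
The classical bound for a class of $e^{n\lambda}$ functions is informative only for small $\lambda$. The following bounds remain informative as $\lambda\to\infty$.

**Theorem 1** *Let $\mu$ satisfy (2) for some real $\nu\in(0,d]$, with $\mu(\partial\mathcal D)=0$. For each $n$, let $\mathcal F$ be a deterministic class of at most $e^{n\lambda}$ Lipschitz functions $\mathcal D\to[0,1]$, where $\lambda=\lambda_n$. Fix $\varepsilon>0$.*

*(a) Let $\max(1,d-\nu)<p<d$. There is a constant $C_\varepsilon$ such that, for any deterministic $E=E_n\in(0,n^{1-\theta}/C_\varepsilon)$, whp every interpolant $f\in\mathcal F$ with $\mathcal E_p(f)\le E$ satisfies*
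$$M_\varepsilon(f)\le\varepsilon+\frac{\theta(\lambda+2)}{\log\big(n^{1-\theta}/(C_\varepsilon E)\big)} .$$

*(b) If $\lambda\to\infty$, then whp every $f\in\mathcal F$ satisfies*
$$R(f)\le\hat R_n(f)+\Big(\frac\lambda\nu\Big)^{1-1/d}\Big(\frac{\mathcal E_d(f)}{\omega n}\Big)^{1/d}+\varepsilon .$$

Deep networks attain the leading constants in both bounds. This is essential, since the loss of a constant factor would only bound the risk by a multiple of $R^*$.

### 2.2 Application to deep neural networks

#### 2.2.1 Deep networks

Fix a finite set $\mathcal A$ of dyadic rationals containing $0,\pm\frac12,\pm1$. The finite values of a standard floating-point format are an example. Write $\varrho(z)=\max(z,0)$ and $[z]_a^b=\min(\max(z,a),b)$. From now on, $\mathcal F$ consists of the functions
$$f=\big[T_{L+1}\circ\varrho\circ T_L\circ\dots\circ\varrho\circ T_1\big]_0^1$$
with $L$ hidden layers of width $m$, where all weights and biases of the affine maps $T_l$ lie in $\mathcal A$. The forward pass is exact. There are $W\sim m^2L$ parameters, and $|\mathcal F|\le e^{n\lambda}$ with
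$$\lambda=\frac{W\log|\mathcal A|}{n}.$$

**Assumption 2** *We have $\min(m,L)\ge(\lambda+\log n)^{C_0}$, where $C_0$ is a sufficiently large constant depending only on $d$. If $\lambda/\log n$ is unbounded, the charts are real analytic.*

Polylogarithmic depth is allowed when $W=O(n\log n)$. With $m=L$, the size condition holds for $n^\gamma\le W\le n^{1+\gamma}$ and large $n$, for some $\gamma=\gamma(d)>0$. The analyticity condition is void when $\nu=d$.

#### 2.2.2 Double descent

For binary labels, put $\eta(x)=\mathbb P(Y=1\mid X=x)$. Let $R_0=\min(\mathbb P(Y=0),\mathbb P(Y=1))$ be the error of the best constant classifier.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\max(1,d-\nu)<p\le d$. Suppose that $Y\in\{0,1\}$, that $\eta(X)\ne\frac12$ almost surely, and that $0<R^*<R_0$.*

*(i) If $\lambda\to0$, then $\mathbb ER(\hat f)\to R^*$.*

*(ii) If $\lambda\to\alpha\in(0,\infty)$, then $\liminf\mathbb ER(\hat f)>R^*$.*

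*(iii) If $\lambda\to\infty$, then whp $\hat f$ interpolates the sample. For $p=d$, we have $\mathbb ER(\hat f)\to R^*$. For $p<d$ and $\lambda/\log n\to\beta\in[0,\infty]$,*
$$\mathbb ER(\hat f)\to R^*\quad\Longleftrightarrow\quad\beta\le\frac{\nu-d+p}{d-p}\,R^* .\tag{3}$$
*Moreover, in the latter setting, $\lim_{\varepsilon\downarrow0}\limsup_n\mathbb E|M_\varepsilon(\hat f)-M(\beta)|=0$, where*
$$M(\beta)=\Big[\frac{d-p}{\nu-d+p}\,\beta\Big]_{R^*}^{R_0}.\tag{4}$$

The second descent thus reaches the Bayes risk. For $p<d$, it is followed by a linear ascent of (4) to the error of a constant classifier. For example, take the Dirichlet energy $p=2$ and a bounded density in dimension $d\ge3$. Overfitting is then benign for
$$n\ll W\log|\mathcal A|\le\frac{2R^*}{d-2}\,n\log n,$$
and the constant cannot be increased.

#### 2.2.3 Regression at the critical exponent

For $p=d$, the admissible network sizes depend on neither the noise level nor the intrinsic dimension, and the labels need not be binary. A finite class cannot fit arbitrary real numbers, so we record the training labels to a growing number of digits.

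**Theorem 3** *Let Assumptions 1 and 2 hold, with $p=d$ and $\lambda\to\infty$. Let $Y\in[0,1]$ have any conditional law. Compute $\hat f$ from the labels rounded to $b$ binary digits, where $b\to\infty$ and $b=o(\lambda)$. Then whp $\hat f$ interpolates the rounded labels, and in probability*
$$R(\hat f)\to R^*,\qquad \frac{\lambda^{d-1}}{n}\,\mathcal E_d(\hat f)\to\omega\,\nu^{d-1}(R^*)^d .$$
*If the conditional median $f^*(X)$ is almost surely unique, then $\|\hat f-f^*\|_{L^2(\mu)}\to0$ in probability.*

In the additive noise model, this recovers any measurable target, provided the labels lie in $[0,1]$ and the noise has unique conditional median zero. The limit is the median even if the empirical risk is written with the square loss. The energy determines which loss is effectively minimised.

## 3 Proofs

Constants $C$ never depend on $n$. We write $p'=p/(p-1)$, and $f_Q$ for the Lebesgue mean of $f$ on $Q$.

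### 3.1 Two potential estimates

Part (a) below is a weak form of the trace inequality of Adams [1971]. Part (b) is a localised Moser–Trudinger inequality; compare Moser [1971] and Cianchi [2008].

**Lemma 1** *Let $\mu$ satisfy (2), and let $f$ be Lipschitz on $\mathcal D$. Extend $\nabla f$ by zero outside $\mathcal D$.*

*(a) If $\max(1,d-\nu)<p<d$, then for every cube $Q\subset\mathcal D$ and $a>0$,*
$$\mu\{x\in Q:|f(x)-f_Q|>a\}\le C\Big(a^{-p}\int_Q|\nabla f|^p\Big)^{1/\theta}.$$

*(b) For $0<\rho\le1$, set*
$$a(x)=\frac1\omega\int_{B(x,\rho)}\frac{|\nabla f(y)|}{|x-y|^{d-1}}\,dy,\qquad e(x)=\int_{B(x,3\rho)}|\nabla f|^d .$$
*Define $\ell\ge0$ by $a=(e/\omega)^{1/d}\ell^{1/d'}$, with $\ell=0$ where $e=0$. For every $0<\nu'<\nu$, the integral $\int\exp(\nu'\ell)\,d\mu$ is bounded independently of $f$ and $\rho$.*

*Proof.* For a set $A$ with $\mu(A)=w>0$, let $m_z(y)=\mu(A\cap B(y,z))$. This function is at most $C\min(z^\nu,w)$, and its Lebesgue integral is $Cwz^d$. Hence
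$$\|m_z\|_{p'}\le C\min(z^\nu,w)^{1/p}(wz^d)^{1/p'}.\tag{5}$$

(a) We use the standard inequality
$$|f(x)-f_Q|\le C\int_Q|\nabla f(y)||x-y|^{1-d}\,dy$$
[Gilbarg and Trudinger, 2001, Lemma 7.16]. By continuity it holds at every $x\in Q$. Integrate it against $\mu$ over the set $A$ in the statement. Since $|x-y|^{1-d}=(d-1)\int_{|x-y|}^\infty z^{-d}dz$, Hölder's inequality and (5) give
$$aw\le C\|\nabla f\|_{L^p(Q)}\,w^{1/p'}\int_0^\infty\min(z^\nu,w)^{1/p}z^{-d/p}\,dz=C\|\nabla f\|_{L^p(Q)}\,w^{1-\theta/p}.$$
The integral converges because $d-\nu<p<d$. Solving for $w$ proves (a).

(b) Cover the support of $\mu$ by $C\rho^{-\nu}$ sets of diameter $\rho$. Let $A$ be the part of $\{\ell>u\}$ in one of them, and suppose that $\mu(A)=\sigma^\nu>0$. Pick $x_0\in A$ and put $e_0=\int_{B(x_0,2\rho)}|\nabla f|^d$, which is positive. For $x\in A$, we have $B(x,\rho)\subset B(x_0,2\rho)\subset B(x,3\rho)$. Averaging $a$ over $A$ therefore gives
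$$(e_0/\omega)^{1/d}u^{1/d'}\le\omega^{-1}e_0^{1/d}\|V\|_{d'},\qquad V(y)=\sigma^{-\nu}\int_A\frac{\mathbf 1\{|x-y|<\rho\}}{|x-y|^{d-1}}\,d\mu(x).$$
By Minkowski's inequality, the distances $|x-y|\ge\sigma$ contribute at most $(\omega\log_+(\rho/\sigma))^{1/d'}$ to $\|V\|_{d'}$. By (5), the distances between $2^{-j-1}\sigma$ and $2^{-j}\sigma$ contribute at most $C2^{-j\nu/d}$, for each $j\ge0$. Thus
$$u^{1/d'}\le(\log_+(\rho/\sigma))^{1/d'}+C.$$
Fix $\nu''\in(\nu',\nu)$. For $u$ above a constant, we obtain $\mu(A)\le\rho^\nu \exp(-\nu''u)$. Summing over the cover gives $\mu\{\ell>u\}\le C\exp(-\nu''u)$, which proves (b). ∎

We also need a counting fact of the kind used for approximate membership testers [Carter et al., 1978]. Given at most $e^{n\lambda}$ deterministic sets of $\mu$-measure at most $v<1$, whp each such set $A$ satisfies
$$\frac1n\#\{i:X_i\in A\}\le\frac{\lambda+1}{\log(1/v)}.\tag{6}$$
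Indeed, if $u$ is the right-hand side, the probability of failure is at most $e^{n\lambda}2^nv^{un}=(2/e)^n$.

### 3.2 Proof of Theorem 1

It suffices to prove both statements with $\varepsilon<1$ replaced by a fixed multiple of itself. In part (b), take $p=d$ and $E=\omega n(\nu/\lambda)^{d-1}$. The claim is trivial for functions of larger energy. In both parts we thus consider only $f\in\mathcal F$ with $\mathcal E_p(f)\le E$.

Partition $\mathcal D$ into dyadic cubes of side $s$, where $\Lambda/n\le s^\nu\le2^d\Lambda/n$. At most $Cn/\Lambda$ cubes meet the support of $\mu$. Let $\mathcal G$ be the set of functions that are constant on each cube and take values in $\varepsilon\mathbb Z\cap[0,1]$. Choose the constant $\Lambda=\Lambda(\varepsilon)$ large. By Hoeffding's inequality and a union bound, whp the empirical means of
$$|Y-g(X)|,\qquad\mathbf 1\{|Y-g(X)|>2\varepsilon\},\qquad\mathbf 1\{X\in U\}$$
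are within $\varepsilon$ of their expectations, for all $g\in\mathcal G$ and all unions $U$ of cubes.

Given $f$, obtain $g\in\mathcal G$ by rounding down the means $f_Q$. Let $3Q$ be the concentric triple of $Q$. Call $Q$ *bad* if $3Q\not\subset\mathcal D$ or if
$$\int_{3Q}|\nabla f|^p>T:=C'_\varepsilon E/n,$$
and *good* otherwise. Cubes of the first kind have total mass $o(1)$. There are at most $3^dE/T$ cubes of the second kind, each of mass at most $C\Lambda/n$. For $C'_\varepsilon$ and $n$ large, the bad cubes therefore have mass at most $\varepsilon$ and contain at most $2\varepsilon n$ samples.

**Part (a).** Let $A_f$ be the set of points of good cubes at which $|f-f_Q|>\varepsilon$. By Lemma 1(a),
$$\mu(A_f)\le Cn(T/\varepsilon^p)^{1/\theta}\le v:=(C_\varepsilon E/n^{1-\theta})^{1/\theta}.$$
Outside $A_f$ and the bad cubes, $|f-g|\le2\varepsilon$. If $f$ interpolates, (6) yields
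$$M_{2\varepsilon}(g)\le3\varepsilon+\frac{\lambda+1}{\log(1/v)}.$$
Finally, $M_{4\varepsilon}(f)\le M_{2\varepsilon}(g)+\varepsilon+v$ and $v\le1/\log(1/v)$. This proves (a).

**Part (b).** Here $T\to0$. Apply Lemma 1(b) with $\rho=sT^{1/(2d^2)}=o(s)$. Let $x$ lie in a good cube $Q$. Integration along rays gives $|f(x)-f_{B(x,\rho)}|\le a(x)$. Poincaré's inequality on $3Q$ gives
$$|f_{B(x,\rho)}-f_Q|\le C(s/\rho)^dT^{1/d}=o(1).$$
Hence, uniformly in $f$ and $x$,
$$|f(x)-g(x)|\le a(x)+\varepsilon+o(1).\tag{7}$$
On good cubes, $a\le(T/\omega)^{1/d}\ell^{1/d'}$. Lemma 1(b) then shows that $\int|f-g|\,d\mu\le2\varepsilon+o(1)$.

By the same lemma, Markov's inequality and a union bound over $\mathcal F$, whp
$$\frac1n\sum_i\ell(X_i)\le\frac{\lambda+C(\nu')}{\nu'}\qquad\text{for all }f\in\mathcal F .$$
Let $I$ index the samples that have no other sample within distance $6\rho$. Since $n\rho^\nu\to0$, we have $|I|=n-o_{\mathbb P}(n)$. The balls $B(X_i,3\rho)$, $i\in I$, are disjoint, so $\sum_Ie(X_i)\le\mathcal E_d(f)$. By Hölder's inequality,
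$$\frac1n\sum_{i\in I}a(X_i)\le\Big(\frac{\mathcal E_d(f)}{\omega n}\Big)^{1/d}\Big(\frac{\lambda+C(\nu')}{\nu'}\Big)^{1/d'}.$$
The energy term in (b) is at most one. For $\nu'$ close to $\nu$ and $n$ large, the last expression therefore exceeds it by at most $\varepsilon$. Using (7) on the sample, we conclude from
$$R(f)\le\hat R_n(g)+3\varepsilon+o(1)\le\hat R_n(f)+\frac1n\sum_{i\in I}a(X_i)+6\varepsilon+o_{\mathbb P}(1).\qquad∎$$

### 3.3 Storing bumps in a network

We now build networks that use asymptotically all the information in their weights. Reading a short record from a large table and then decoding it is the local coding principle of Lupanov [1965]. Related memorisation schemes appear in Vardi et al. [2022] and Harel et al. [2024]. Here we must also control the gradient on the whole of $\mathcal D$.

A *dyadic network* is a function computed by a ReLU network of any size with dyadic rational parameters. Dyadic networks are dense in $C(\mathcal D)$, in $L^1(\mu)$ and in $\mathcal W^{1,p}(\mathcal D)$. To see this, use piecewise linear interpolation on the Freudenthal triangulation of a fine dyadic grid. Its nodal functions are dilates and translates of
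$$\varrho\big(1-\max(0,x_1,\dots,x_d)+\min(0,x_1,\dots,x_d)\big).$$

With weights $0,\pm\frac12,\pm1$, a bounded number of neurons can copy, add, double or halve real numbers, or take their minimum or maximum. Signed numbers are carried as differences of two neurons. Each fixed dyadic network can therefore be simulated with weights in $\mathcal A$. Boolean negation and conjunction are $\varrho(1-z)$ and $\varrho(z+z'-1)$. Width and depth $O(k)$ thus suffice to simulate a Boolean circuit of size $k$, to convert $k$ binary digits into a real number, or to multiply by a constant with $k$ binary digits.

**Lemma 2** *Let $S$ be a power of two, let $m'\ge2S$ be a multiple of $S$, and let $L'\ge1$. For any table of $L'm'^2/S$ words in $\mathcal A^S$, there is a network with weights in $\mathcal A$ that maps the binary address of a word to the binary codes of its letters. It has depth $L'+O(1)$ and width $m'+O(S\log(m'L'))$.*

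*Proof.* Put $m'$ memory neurons in each of the layers $0,\dots,L'$, in blocks of size $S$. Index a neuron by the binary digits of its block, followed by those of its position in the block. An address is a triple $(l,i,J)$. Its word is stored as the $S$ weights from neuron $i$ of layer $l-1$ to block $J$ of layer $l$.

Fix an integer $a_0>\max_{w\in\mathcal A}|w|$. Give neuron $j$ of layer $k$ the additional input
$$v_k-(2a_0^2S+a_0)\sum_\sigma z_{k,\sigma,j_\sigma},$$
where $j_\sigma$ is the $\sigma$-th digit of $j$. For the address $(l,i,J)$, the control signals are as follows.

- In layer $k=l-1$, take $v_k=1$ and $z_{k,\sigma,c}=\mathbf 1\{c\ne i_\sigma\}$.
- In layer $k=l$, take $v_k=a_0$. Take $z_{k,\sigma,c}=\mathbf 1\{c\ne J_\sigma\}$ for block digits, and $z_{k,\sigma,c}=0$ for position digits.
- In all other layers, take $v_k=0$ and $z_{k,\sigma,c}=1$.

By induction on the layers, the input from the preceding memory layer is at most $2a_0^2S$ in absolute value. Any neuron that receives an active signal $z$ is therefore silent. The only nonzero outputs are $1$, at neuron $i$ of layer $l-1$, and the stored letters plus $a_0$, in block $J$ of layer $l$.

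Each control signal is an affine function of two conjunctions of address bits or their negations. A conjunction needs one neuron, which computes $\varrho(1-\text{number of violated literals})$. We carry the address and its negation through all layers, and compute the controls a bounded number of layers ahead. Large integer weights are realised by duplicating control neurons. This needs $O(S\log(m'L'))$ extra neurons per layer.

Finally, $S$ accumulators add the memory outputs at each position, over all blocks and layers. Subtract the contribution of neuron $i$, whose position is known from the address. A fixed dyadic network then converts each result into the code of its letter. ∎

Put $t=\lambda+\log n$. Assumption 2 gives $t^{3C_0-1}=O(n)$. Taking $C_0\ge d+4$, we have
$$t^{d+4}=o(\sqrt n),\qquad\log(mL)=O(\log n).\tag{8}$$

Let $r=\lceil\nu^{-1}\log_2n\rceil$. Divide $[0,1]^\nu$ into *cells* of side $2^{-r}$. Group them into dyadic cubes of side $H$, called *buckets*, with $K\asymp t^{d+2}$ cells each. Generate $X_i$ by first drawing its mixture component, and write $X_i=\Gamma(U_i)$.

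Let $\Delta_i$ be the smaller of two distances: from $X_i$ to the other samples, and from $U_i$ to the bucket boundaries. Let $r_i$ be the least integer such that $r_i\ge r$ and $2^{3-r_i}\le\Delta_i$. Since $\mathbb P(\Delta_i<z)\le C(nz^\nu+z/H)$,
$$\mathbb P(r_i>r+j)\le C2^{-j}.\tag{9}$$
In particular, $\sum_i(r_i-r)=O_{\mathbb P}(n)$, and whp $\max_ir_i\le r+2\log_2n$.

**Proposition 1** *Let Assumptions 1 and 2 hold, with $\liminf\lambda>0$. Suppose that the labels are multiples of $2^{-b}$, where $1\le b=O(t)$. Fix $\varepsilon,C_1>0$ and dyadic networks $h:\mathcal D\to[0,1]$ and $\psi:\mathbb R^d\to[0,1]$, with $\psi=1$ on $B(0,\frac12)$ and $\psi=0$ outside $B(0,1)$. Let $\kappa\in(0,1]$ have $O(t)$ binary digits. Whp, the following holds.*

*Take any $I\subset\{1,\dots,n\}$ and integers $0\le k_i\le C_1t$ such that*
$$\nu\log2\sum_{i\in I}k_i+C_\mu\sum_{i\in I}\Big(b+r_i-r+\log(2+k_i)+\log\frac n{|I|}\Big)\le(1-\varepsilon)n\lambda,\tag{10}$$
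*where $C_\mu$ depends only on $\mu$ and its charts. Let $J_i=\{r_i+k_i\}$ for all $i\in I$, or $J_i=\{r_i,\dots,r_i+k_i\}$ for all $i\in I$. Then there are centres $c_i$ with $|c_i-X_i|\le2^{-r_i-k_i-1}$ such that $\mathcal F$ contains*
$$f=h+\sum_{i\in I}\,[Y_i-h]_{-\psi_i}^{\psi_i},\qquad\psi_i(x)=\kappa\sum_{j\in J_i}\psi\big(2^j(x-c_i)\big).\tag{11}$$

The bumps $\psi_i$ are supported in the disjoint balls $B(X_i,\Delta_i/4)$, and $\psi_i(X_i)=\kappa|J_i|$. Hence $f$ takes values in $[0,1]$, and $f(X_i)=h(X_i)$ for $i\notin I$. For $i\in I$, we have $f(X_i)=Y_i$ whenever $\kappa|J_i|\ge|Y_i-h(X_i)|$.

Almost everywhere, $|\nabla f|\le|\nabla h|+\sum_I|\nabla\psi_i|$. The gradients of the terms of $\psi_i$ live on disjoint annuli, so
$$\|\nabla f\|_p\le\|\nabla h\|_p+\kappa\|\nabla\psi\|_{L^p(\mathbb R^d)}\Big(\sum_{i\in I}\sum_{j\in J_i}2^{-j(d-p)}\Big)^{1/p}.\tag{12}$$

*Proof of Proposition 1.* We work on the event that $\max r_i=O(\log n)$ and that each bucket of each chart contains $O(K)$ samples. It holds whp, by (9) and Chernoff's bound. Call a network *small* if its width and depth are $O(t^c)$, for an exponent $c$ depending only on $d$. We take $C_0$ larger than the finitely many such exponents below.

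*Step 1: records.* Each bucket of each chart receives a binary record. Its header gives the number of points of $I$ in the bucket. If there are any, it also gives a polynomial that approximates $\Gamma$ on the bucket within $2^{-Ct}$, with $C$ as large as needed.

For this we use a Taylor polynomial in the rescaled bucket coordinates, with coefficients rounded to $O(t)$ digits. If $t=O(\log n)$, bounded degree suffices, because $H=O(n^{-1/(2\nu)})$. Otherwise $\Gamma$ is analytic and degree $O(t)$ suffices. Each header has $O(t^{d+1})$ bits. There are $O(n/K)$ buckets, so all headers together have $o(n)$ bits.

The record then lists its points in the order of their cells. For each point it gives:

- the increment of the cell index, and the integers $r_i-r$ and $k_i$, using a self-delimiting code of length $O(\log(2+k))$ for an integer $k$;
- the label $Y_i$;
- the binary digits in positions $r+1,\dots,r_i+k_i+C$ of each of the $\nu$ coordinates of $U_i$.

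Here $C$ depends only on the Lipschitz constants of the charts. Evaluating the polynomial at the truncated $U_i$, and rounding to $O(t)$ digits, gives a centre $c_i$ of the required accuracy.

The increments sum to $O(n)$. By Jensen's inequality their codes have total length $O(|I|(1+\log(n/|I|)))$. For a suitable $C_\mu$, condition (10) therefore bounds the total length of the records by $(1-\varepsilon+o(1))W\log_2|\mathcal A|$ bits. Each record has $O(Kt)=O(t^{d+3})$ bits.

*Step 2: tables.* Choose a power of two $S\asymp t^{d+4}$. A word of $\mathcal A^S$ encodes $\lfloor S\log_2|\mathcal A|\rfloor$ bits by a change of base. For each chart, pack the records consecutively into such words, without splitting a record. Every word but the last is filled to a fraction $1-O(1/t)$. In total we use at most $(1-\varepsilon+o(1))W$ letters.

A second table for each chart, with words of length $O(\log n)$, gives the address and offset of the record of each bucket. These directories use $O(n\log n/K)=o(W)$ letters.

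*Step 3: evaluation.* Fix a chart, and let $u$ denote the $\nu$ coordinates of $x$ that it uses. Put $\tau=2^{-\max r_i}$. For each coordinate $z$ of $u$, repeat $\log_2(1/H)$ times the operations
$$\text{digit}=[(z-\tfrac12)/\tau]_0^1,\qquad z\leftarrow2z-\text{digit}.$$
This small network finds the bucket of $u$ whenever the distance $D(u)$ to the bucket boundaries is at least $\tau$.

Two applications of Lemma 2 read the directory and then the record. Computing addresses, changing base, parsing the record and evaluating the polynomial take time polynomial in $t$, with an exponent depending only on $d$. They are thus performed by Boolean circuits that small networks can simulate.

For each of $O(K)$ slots, these circuits output the digits of $c_i$ and $Y_i$, and the bits $\mathbf 1\{j\in J_i\}$ for $j=O(t)$. The latter are zero in unused slots. A small network then computes
$$\psi_i(x)=\kappa\sum_j\min\big(\psi(2^j(x-c_i)),\mathbf 1\{j\in J_i\}\big)$$
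and the sum $G(x)$ of the corrections $[Y_i-h]_{-\psi_i}^{\psi_i}$ over the slots. Each bump projects into its own bucket. So when $D(u)\ge\tau$, the value $G(x)$ is exactly the contribution of this chart to (11).

*Step 4: bucket boundaries.* The function $D$ is computed exactly by a small network, by iterating the tent map $z\mapsto1-|2z-1|$ in each coordinate, rescaling and taking a minimum. Put $N=\varrho(D(u)/\tau-1)$ and replace $G$ by $[G]_{-N}^N$.

Where $D(u)<\tau$, the result is zero, whatever the preceding layers computed. The true contribution of the chart vanishes unless $D(u)\ge2\tau$, and in that case $N\ge1\ge|G|$. The modified output is therefore exact at every $x\in\mathcal D$.

*Step 5: size.* Place the modules of the finitely many charts in series, carrying $x$, $h(x)$ and the running sum. All small networks and control neurons have width and depth $o(\min(m,L))$. We may thus take $m'=(1-o(1))m$ in Lemma 2. The total depth is at most
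$$(1-\varepsilon+o(1))W/m'^2+o(L)<L.$$
Padding with copying layers finishes the construction. ∎

### 3.4 Proof of Theorem 2

Let $f^*=\mathbf 1\{\eta>\frac12\}$. For $f:\mathcal D\to[0,1]$, we have $R(f)-R^*=\int|2\eta-1||f-f^*|\,d\mu$. As $\eta(X)\ne\frac12$ almost surely, for all $\varepsilon,v>0$ there is $c>0$ such that
$$\mu\{|f-f^*|>\varepsilon\}>v\quad\Longrightarrow\quad R(f)\ge R^*+c.\tag{13}$$

**Part (i).** Hoeffding's inequality gives $\sup_{\mathcal F}|R-\hat R_n|\to0$ in probability. Every fixed dyadic network with values in $[0,1]$ eventually belongs to $\mathcal F$, and such networks approximate $f^*$ in $L^1(\mu)$. The claim follows.

**Part (ii).** By (9) and Markov's inequality, there is a constant $j$ such that, with probability at least $\frac12$, at most $nR^*/4$ indices have $r_i>r+j$. Choose $\gamma\in(0,R^*/4)$ so small that (10) holds for large $n$, with $\varepsilon=\frac12$, $b=1$ and $k_i=0$, whenever $|I|=\lfloor\gamma n\rfloor$ and $r_i\le r+j$ on $I$.

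Next choose $h$ with $\|h-f^*\|_{L^1(\mu)}\le\gamma/10$. Whp, at least $nR^*/2$ samples satisfy $|Y_i-h(X_i)|\ge\frac12$. Correct $\lfloor\gamma n\rfloor$ of them by Proposition 1, with $\kappa=1$. With probability at least $\frac12-o(1)$, this gives
$$\hat R_n(\hat f)\le R^*-\gamma/3 .$$

Choose $v$ so that $(\alpha+1)/\log(1/v)\le\gamma/10$. By (6), whp every $f\in\mathcal F$ with $\mu\{|f-f^*|>\gamma/10\}\le v$ satisfies
$$\hat R_n(f)\ge\hat R_n(f^*)-\gamma/5-o(1)\ge R^*-\gamma/4 .$$
So with probability at least $\frac12-o(1)$, the estimator is not such a function, and (13) proves (ii).

**Part (iii).** The case $p=d$ follows from Theorem 3, proved independently below. Let $p<d$ and set $q_\beta=\beta\theta/(1-\theta)$, so that $M(\beta)=[q_\beta]_{R^*}^{R_0}$.

For dyadic $\delta\in(0,1]$, let $\chi_\delta(z)=[\frac12+(1+\delta)(z-\frac12)]_0^1$. Since the labels are binary, every dyadic network $g$ satisfies
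$$M_0(\chi_\delta\circ g)\le M_{\delta/4}(g),\qquad\|\nabla(\chi_\delta\circ g)\|_p\le(1+\delta)\|\nabla g\|_p.\tag{14}$$
Taking $g$ close to $f^*$ in $L^1(\mu)$ gives dyadic networks $h$ with $M_0(h)$ arbitrarily close to $R^*$.

*Step 1: the energy of $\hat f$.* Fix $h$ and $q>M_0(h)$. Use Proposition 1 with
$$I=\{i:h(X_i)\ne Y_i\},\qquad\kappa=1,\qquad k_i=\Big\lfloor\frac{\lambda}{q\nu\log2}\Big\rfloor,\qquad J_i=\{r_i+k_i\}.$$
The first term of (10) is at most $n\lambda(M_0(h)/q+o_{\mathbb P}(1))$, and the second is $O_{\mathbb P}(n\log\lambda)$. So whp $\mathcal F$ contains an interpolant. Then $\hat f$ interpolates, and (12) gives
$$\|\nabla\hat f\|_p\le\|\nabla h\|_p+C\big(n^{1-\theta}e^{-\theta\lambda/q}\big)^{1/p}.\tag{15}$$

*Step 2: upper bound.* For any $q>R^*$, we may apply Theorem 1(a) with $E=C(1+n^{1-\theta}e^{-\theta\lambda/q})$. The logarithm in that theorem is at least
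$$\min\big((1-\theta)\log n,\ \theta\lambda/q\big)-O(1).$$
Hence whp $M_\varepsilon(\hat f)\le\varepsilon+\max(q_\beta,q)+o(1)$.

For $q>R_0$, we may instead take $h$ constant and $E=Cn^{1-\theta}e^{-\theta\lambda/q}$. This gives $M_\varepsilon(\hat f)\le\varepsilon+q+o(1)$ whp. Since $M_\varepsilon$ is nonincreasing in $\varepsilon$, these bounds imply
$$M_\varepsilon(\hat f)\le M(\beta)+o_{\mathbb P}(1)\qquad\text{for each }\varepsilon>0.$$
We always have $R\le M_\varepsilon+\varepsilon$, and $M_\varepsilon\ge R^*$ for $\varepsilon<\frac12$. This settles the case $q_\beta\le R^*$.

*Step 3: a variational problem.* Define
$$\Phi(q)=\inf\{\|\nabla h\|_p:\ h:\mathcal D\to[0,1]\text{ a dyadic network},\ M_0(h)\le q\}.$$
This function is nonincreasing, and finite for $q>R^*$. We claim that $\Phi(q_1)<\Phi(q_0)$ whenever $R^*<q_0<q_1<R_0$.

Sum Lemma 1(a) over dyadic cubes of side $s$, using $\mu(Q)\le Cs^\nu$ and $\min(A,B)\le A^{1-\theta}B^\theta$. A Lipschitz function $u$ then differs from its cube means by more than $a$ on a set of $\mu$-measure at most $Cs^{\nu(1-\theta)}a^{-p}\mathcal E_p(u)$. Consequently,
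$$\sup_k\mathcal E_p(u_k)<\infty\ \text{ and }\ u_k\to0\text{ in }L^1(\mathcal D)\quad\Longrightarrow\quad u_k\to0\text{ in }\mu\text{-measure}.\tag{16}$$

Take a minimising sequence $h_k$ for $\Phi(q_0)$. Along a subsequence, it converges to some $h$ weakly in $\mathcal W^{1,p}$ and strongly in $L^1(\mathcal D)$, with $\|\nabla h\|_p\le\Phi(q_0)$. If $h$ were constant, (16) would give $\liminf M_0(h_k)\ge R_0$, which is false.

The continuous linear form $\zeta\mapsto\int|\nabla h|^{p-2}\nabla h\cdot\nabla\zeta$ is therefore nonzero at $\zeta=h$. By density and a partition of unity, it is nonzero at some smooth $\zeta$ with $\mu(\operatorname{supp}\zeta)<q_1-q_0$. After multiplying $\zeta$ by a small number of the appropriate sign, we have $\|\nabla(h+\zeta)\|_p<\|\nabla h\|_p$.

Choose dyadic networks $g_k\to h+\zeta$ in $\mathcal W^{1,p}$. By (16), $g_k-h_k-\zeta\to0$ in $\mu$-measure. So $\limsup_kM_{\delta/4}(g_k)<q_1$ for every $\delta>0$. Using (14) and letting $\delta\to0$, we obtain
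$$\Phi(q_1)\le\|\nabla(h+\zeta)\|_p<\Phi(q_0).$$

*Step 4: lower bound.* Suppose that $q_\beta>R^*$, and take $R^*<q_0<q_1<M(\beta)$. For $q\in(q_1,q_\beta)$, the last term of (15) tends to zero. Thus $\|\nabla\hat f\|_p\le\Phi(q_1)+o_{\mathbb P}(1)$. As $\hat f$ is itself a dyadic network, (14) gives
$$\Phi\big(M_{\delta/4}(\hat f)\big)\le(1+\delta)\Phi(q_1)+o_{\mathbb P}(1).$$
For small $\delta$, the right-hand side is whp less than $\Phi(q_0)$. Hence whp $M_{\delta/4}(\hat f)>q_0$. Letting $q_0\uparrow M(\beta)$ completes the proof of (4).

Finally, $M_\varepsilon(f)\le R^*+\mu\{|f-f^*|>\varepsilon\}$. So (13) gives $\liminf\mathbb ER(\hat f)>R^*$, which completes the proof of (3). ∎

### 3.5 Proof of Theorem 3

Fix $\varepsilon>0$ and a dyadic network $h:\mathcal D\to[0,1]$ with $R(h)\le R^*+\varepsilon$. The function $[\log_2(1/|x|)]_0^1$ has $d$-energy $\omega(\log2)^{1-d}$. Making it slightly steeper and approximating it piecewise linearly, we obtain a profile $\psi$ as in Proposition 1 with
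$$\int|\nabla\psi|^d\le(1+\varepsilon)\,\omega(\log2)^{1-d}.$$

Let $a_i$ be the distance from $h(X_i)$ to the rounded label. Whp, $\sum_ia_i\le n(R^*+2\varepsilon)$. Choose $\kappa$ with $O(\log\lambda)$ binary digits, and $k_i$, $J_i$, as follows:
$$\kappa\sim\frac{(R^*+3\varepsilon)\,\nu\log2}{\lambda},\qquad k_i=\lfloor a_i/\kappa\rfloor,\qquad J_i=\{r_i,\dots,r_i+k_i\}.$$
Take $I=\{1,\dots,n\}$. Then $k_i=O(\lambda)$ and $\kappa|J_i|\ge a_i$.

The first term of (10) is at most $(1+o(1))n\lambda(R^*+2\varepsilon)/(R^*+3\varepsilon)$. The second is $O_{\mathbb P}(n(b+\log\lambda))=o_{\mathbb P}(n\lambda)$. So whp (10) holds with a fixed positive slack, and $\mathcal F$ contains an interpolant of the rounded labels.

Whp, $\kappa\sum_i|J_i|\le n(R^*+3\varepsilon)$. Also $n\lambda^{1-d}\to\infty$ by (8), so the fixed term $\|\nabla h\|_d$ in (12) is negligible. Therefore, whp,
$$\mathcal E_d(\hat f)\le(1+\varepsilon+o(1))\,\omega n\Big(\frac\nu\lambda\Big)^{d-1}(R^*+3\varepsilon)^d .$$
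Apply Theorem 1(b) with the unrounded labels, for which $\hat R_n(\hat f)\le2^{-b}$. Whp,
$$R^*\le R(\hat f)\le2^{-b}+\varepsilon+\Big(\frac\lambda\nu\Big)^{1-1/d}\Big(\frac{\mathcal E_d(\hat f)}{\omega n}\Big)^{1/d}\le R^*+C\varepsilon .$$
Since $\varepsilon$ is arbitrary, both limits follow.

If the conditional median is unique, the conditional excess risk is a convex function of the prediction that vanishes only at $f^*(x)$. So (13) holds in this setting too. It gives convergence in $\mu$-measure, and boundedness gives convergence in $L^2(\mu)$. ∎

## 4 Perspectives

We have not obtained rates of convergence, or the height of the peak in Theorem 2(ii). For $p=d$, the energy of the bumps becomes comparable with that of the signal when $W\asymp n^{d/(d-1)}$. We expect the benign phase to end there, but our construction does not reach that size. It also remains open whether gradient methods with a gradient penalty and limited precision can approximate the estimator (1).
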